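\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}

\begin{document}

\begin{abstract}
We study the standard grid abstraction of a network of discrete-time stochastic switched systems whose subsystems contract differences only in expectation, with linear gains. We assume independent noises, box-shaped state sets, and transition densities that are bounded above and below and depend regularly on the current state. Under a small-gain condition in which each gain is multiplied by a likelihood ratio, the network stays within distance $\varepsilon$ of its finite Markov decision process (MDP) at all times \emph{with probability one}. This holds for every policy that updates its decisions once every $\tau$ steps. For fixed local constants, neither the grid nor $\tau$ depends on the number of subsystems. For Lipschitz densities, $\varepsilon$ is proportional to the grid width and $\tau$ does not depend on $\varepsilon$. For continuous densities and sufficiently weak coupling, no stability or dwell-time hypothesis is needed. The proof couples whole trajectory segments, so that the abstract state may depend on later concrete states. We also show that some restriction of each kind is necessary. Without densities, the size-independent bound stated by Lavaei, Soudjani and Zamani is false. With $\tau=1$, probability-one closeness can fail for every finite abstraction. Finally, if $\ell$ bounds the total log-likelihood influence of a subsystem, then total gain below $e^{-\ell}$ suffices, whereas $4\ell^3e^{-\ell}$ does not for any $\ell\ge20$.
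\end{abstract}

\title[Anticipating Couplings for Grid Abstractions]{Anticipating Couplings for Grid Abstractions of Stochastic Switched Networks with Positive Transition Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

{\bf Motivations.} A finite MDP can replace a stochastic system in controller design only if one knows how far apart their trajectories are. For a network of $N$ switched subsystems, Lavaei, Soudjani and Zamani \cite{LSZ} grid each subsystem separately and state a bound on
\begin{equation}\label{eq:goal}
\PP\Big\{\sup_{0\le k\le T}\|y(k)-\hat y(k)\|\ge\varepsilon\Big\},
\end{equation}
where $y$ and $\hat y$ are the concrete and abstract outputs. They assume that each mode contracts differences in expectation, that switching obeys a dwell-time, and that a max-type small-gain condition holds. Their bound grows with $T$ but does not involve $N$.

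Independence of $N$ is the main attraction of that result. However, the proof of \cite[Theorem 4.4]{LSZ} bounds the expectation of a maximum by the maximum of the expectations, and the statement fails in general (Proposition~\ref{prop:nodensity}). This does no harm when the local inequalities hold for every value of the noise, as they do for the additive-noise class in \cite[Section 5.2]{LSZ}. The deterministic reasoning of \cite{SZ} then applies path by path. The difficult case is that of subsystems which contract only on average. If the two systems share their noise, a long run or a large network eventually contains a stretch of noise that amplifies the rounding error.

{\bf Our Contributions.} We show that nondegenerate noise can remove this obstruction, with the finite MDPs of \cite{LSZ} left unchanged. Theorem~\ref{thm:main} gives
\[
\PP\Big\{\sup_{k\ge0}\|x(k)-\hat x(k)\|>\varepsilon\Big\}=0
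\]
on a grid that, for fixed local constants, does not depend on $N$. It has three restrictions.
\begin{enumerate}
\item The noises are independent, the state sets are boxes, and the transition densities are bounded above and below and regular in the current state (Assumption~\ref{ass:density}).
\item The mean gains are linear. They satisfy a row-sum small-gain condition after multiplication by likelihood ratios (Assumption~\ref{ass:gain}).
\item The policy reads the abstract state once every $\tau$ steps and then fixes the modes of the next $\tau$ steps.
\end{enumerate}
For Lipschitz densities, $\tau$ is a constant and an $n$-dimensional subsystem needs $O(\varepsilon^{-n})$ grid points, which is the optimal order. The gains can be obtained from multiple incremental Lyapunov functions with dwell-time, as in \cite{LSZ} (Theorem~\ref{thm:iss}). If the coupling is weak enough, continuity and two-sided bounds on the densities suffice, with no stability or dwell-time hypothesis (Theorem~\ref{thm:weak}).

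None of the three restrictions can simply be dropped. Without densities, the failure probability can tend to one with $N$ (Proposition~\ref{prop:nodensity}). The exponential rate of the likelihood factor is optimal (Theorem~\ref{thm:sharp}). With $\tau=1$, there is a scalar system, contracting in the mean, that no finite Markov chain tracks accurately with probability one (Proposition~\ref{prop:causal}). The result is therefore out of reach of methods that couple the two systems one step at a time.

{\bf Recent Works.} The field is surveyed in \cite{survey}. Sum-type small-gain conditions \cite{LSMZ} give valid bounds on \eqref{eq:goal}, in which local errors add up over subsystems and over time. Dynamic Bayesian networks \cite{SAM} require Lipschitz densities and no stability, and their error also grows with $N$ and $T$. Approximate probabilistic relations \cite{HSA,LSZrel} allow general one-step couplings. Their failure probabilities accumulate unless the relation is preserved almost surely at each step. The recent compositional bisimulations of \cite{Saharsh} bound moments of the distance to a noise-free model. Robust abstractions account for discretization through sets of transition laws, whereas we keep one law per state and input; see \cite{GL,Nazeri} for recent work and references. We know of no published probability-one bound, uniform in $N$ and $T$, for grid abstractions of systems that contract only in the mean.

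Several ingredients of our proof are borrowed. Propagating Lipschitz constants through a gain matrix goes back to Dobrushin \cite{Dobrushin}. The passage from an $L^1$ gradient estimate to a coupling with bounded displacement is Kuwada's duality argument \cite{Kuwada}, which we use on path space together with Strassen's theorem \cite{Strassen}. Bounding a derivative through local modifications of bounded likelihood cost is in the spirit of \cite{AG}. The dwell-time counter is that of \cite{GPT,LSZ}. The new step is the path-space gradient estimate \eqref{eq:gradient}, derived from contraction in the mean.

\section{Discrete-Time Stochastic Switched Systems}

\subsection{Notation}
We write $\|\cdot\|$ for the maximum norm and $\|\cdot\|_1$ for its dual. For points of a product $X=\prod_iX_i$, the relation $x\sim_jz$ means that $x_i=z_i$ for all $i\ne j$. A \emph{modulus} is a continuous nondecreasing function $\chi:\R_{\ge0}\to\R_{\ge0}$ with $\chi(0)=0$. A \emph{coupling} of two laws is a joint law having them as marginals.

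\subsection{Switched Subsystems and Their Interconnection}
Subsystem $i\in\{1,\dots,N\}$ has state set $X_i=[0,1]^{n_i}$ and a finite set of modes. Other boxes reduce to this one by an affine change of coordinates. Its internal input consists of outputs of other subsystems. After substituting these, the network $\Sigma$ reads
\[
x_i(k+1)=f_{i,p_i(k)}\big(x(k),\varsigma_i(k)\big),
\]
with Borel maps $f_{i,p}$. The noises are independent over $i$ and $k$, and identically distributed in $k$. Let $T_{i,p}(\cdot\,|\,x)$ be the law of $f_{i,p}(x,\varsigma_i)$.

A dwell-time $k_d\ge1$ is enforced by giving each subsystem a counter $l\in\{0,\dots,k_d-1\}$, initially zero. The allowed transitions are
\begin{equation}\label{eq:clock}
(p,l)\to(p,\min\{l+1,k_d-1\}),\qquad (p,k_d-1)\to(p',0)\quad(p'\ne p).
\end{equation}
A switching signal is \emph{admissible} if each of its components follows \eqref{eq:clock}. An \emph{admissible word} is a finite segment of such a signal, starting at any time. Subsystems need not switch simultaneously, and $k_d=1$ allows arbitrary switching.

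We state closeness for states. An output map with modulus of continuity $\mathcal L$ turns a state error $\varepsilon$ into an output error of at most $\mathcal L(\varepsilon)$.

\subsection{Finite Markov Decision Processes}
Partition each $X_i$ into finitely many Borel cells of diameter at most $\delta>0$, and choose any representative in each cell. Let $\Pi:X\to\hat X$ replace every component by its representative. Given the abstract network state $\hat x$ and mode $p$, the $i$th abstract subsystem moves to the representative of a cell $\mathsf X$ with probability $T_{i,p}(\mathsf X\,|\,\hat x)$, independently of the other subsystems. We call this network $\widehat\Sigma$. It is the interconnection of the finite MDPs of \cite[Algorithm 1]{LSZ}, with abstract outputs passed to neighbors without further rounding.

\subsection{Policies and Interfaces}
A \emph{$\tau$-periodic policy} chooses, at each time $n\tau$, the modes for the times $n\tau,\dots,(n+1)\tau-1$. The choice must keep the signal admissible. It may be random and may depend on all earlier modes and on all abstract states up to time $n\tau$. This class contains all open-loop signals, all policies with measurement delay at least $\tau-1$, and all policies that switch only at multiples of $\tau$.

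\begin{definition}\label{def:interface}
A \emph{$\tau$-interface} is a stochastic kernel that, at time $(n+1)\tau$, draws $\hat x(n\tau+1),\dots,\hat x((n+1)\tau)$. Its arguments are $\hat x(n\tau)$, the modes of the period, and the measured states $x(n\tau),\dots,x((n+1)\tau)$. In closed loop, $\hat x(0)=\Pi x(0)$, the policy reads $\hat x$, and its modes are applied to $\Sigma$.

The interface has \emph{precision} $\varepsilon$ if, for every initial state and every $\tau$-periodic policy,
\begin{itemize}
\item the sequence $\hat x$ and the modes have exactly the law of $\widehat\Sigma$ under that policy;
\item $\sup_{k\ge0}\|x(k)-\hat x(k)\|\le\varepsilon$ almost surely.
\end{itemize}
\end{definition}

The resulting controller of $\Sigma$ is causal and does not measure the noise. Only the abstract states inside a period depend on later measurements.

Precision $\varepsilon$ transfers specifications with no loss of probability. If $\mathcal S$ is a Borel set of infinite sequences and $\mathcal S^\varepsilon$ consists of the sequences at uniform distance at most $\varepsilon$ from some member of $\mathcal S$, then
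\[
\PP\{x\in\mathcal S^\varepsilon\}\ge\PP\{\hat x\in\mathcal S\}.
\]
This remains informative for events of very small probability, on which an additive error bound says nothing.

\section{Incremental Cost Functions and Sure Stability in Law}

The first definition is local and takes the place of the pseudo-simulation functions of \cite{LSZ}. It concerns expectations only.

\begin{definition}\label{def:cost}
Let $V_i^{p,l}:X_i\times X_i\to[0,1]$ vanish on the diagonal and be positive and continuous off it. These are \emph{incremental cost functions with gains} $a_{ij}\ge0$ if the following holds. For all $i,j$, all modes and counters of the subsystems, every allowed transition $(p_i,l_i)\to(p_i',l_i')$, and all $x\sim_jz$, some coupling $(Y,Z)$ of $T_{i,p_i}(\cdot\,|\,x)$ and $T_{i,p_i}(\cdot\,|\,z)$ satisfies
\begin{equation}\label{eq:cost}
\EE\,V_i^{p_i',l_i'}(Y,Z)\le a_{ij}V_j^{p_j,l_j}(x_j,z_j).
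\end{equation}
\end{definition}

The diagonal gain $a_{ii}$ is the contraction rate of subsystem $i$. Shared noise is one possible coupling. The second definition is global and concerns almost every trajectory.

\begin{definition}\label{def:sure}
Let $C>0$, $0<\lambda<1$, and let $\chi$ be a modulus. The network is \emph{surely stable in law} with data $(C,\lambda,\chi)$ if the following holds. For every $T\ge1$, every admissible word of length $T$, and all $x,z\in X$, the trajectories from $x$ and $z$ under that word can be coupled so that, almost surely,
\[
\|x(k)-z(k)\|\le C\lambda^k\chi(\|x-z\|),\qquad 1\le k\le T.
\]
\end{definition}

The coupling may anticipate: $z(k)$ may depend on all of $x(1),\dots,x(T)$.

\begin{theorem}\label{thm:close}
Let $\Sigma$ be surely stable in law with data $(C,\lambda,\chi)$. Define $\varepsilon_0$ and choose an integer $\tau\ge1$ so that
\begin{equation}\label{eq:tau}
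\varepsilon_0=\delta+\frac{C\chi(\delta)}{1-\lambda},\qquad C\lambda^\tau\chi(2\varepsilon_0)\le\varepsilon_0 .
\end{equation}
Then $\widehat\Sigma$ has a $\tau$-interface of precision $\varepsilon_0+C\chi(2\varepsilon_0)$.
\end{theorem}

This theorem and all later statements are proved in the Appendix.

\section{Compositional Abstractions for Interconnected Switched Systems}

\subsection{The Small-Gain Theorem}
Suppose that incremental cost functions with gains $a_{ij}$ are given.

\begin{assumption}\label{ass:density}
Each $T_{i,p}(\cdot\,|\,x)$ has a jointly Borel density $t_{i,p}(y\,|\,x)$. There are $B\ge1$ and a modulus $\chi$ such that, for all $i,p,y,x,z$,
\begin{equation}\label{eq:bounds}
B^{-1}\le t_{i,p}(y\,|\,x)\le B,\qquad |t_{i,p}(y\,|\,x)-t_{i,p}(y\,|\,z)|\le\chi(\|x-z\|).
\end{equation}
There are also $\ell_{ij},L_{ij}\ge0$ such that, for $x\sim_jz$ and every mode and counter $(p',l)$ of subsystem $j$,
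\begin{align}
t_{i,p}(y\,|\,x)&\le e^{\ell_{ij}}t_{i,p}(y\,|\,z),\label{eq:ratio}\\
|t_{i,p}(y\,|\,x)-t_{i,p}(y\,|\,z)|&\le L_{ij}V_j^{p',l}(x_j,z_j).\label{eq:lip}
\end{align}
We fix $\ell\ge\max_j\sum_i\ell_{ij}$ and $L\ge\max_i\sum_jL_{ij}$.
\end{assumption}

No regularity in $y$ is required. If subsystem $i$ does not read subsystem $j$, one takes $a_{ij}=\ell_{ij}=L_{ij}=0$.

\begin{assumption}\label{ass:gain}
There is $0<\lambda<1$ such that
\begin{equation}\label{eq:gain}
\sum_{j=1}^Na_{ij}\exp\Big(\sum_{m\ne i}\ell_{mj}\Big)\le\lambda,\qquad i=1,\dots,N.
\end{equation}
\end{assumption}

Thus the gain from $j$ to $i$ is multiplied by the likelihood ratios of the \emph{other} subsystems that read $x_j$, including $j$ itself when $j\ne i$. For an isolated subsystem, \eqref{eq:gain} only asks that $a_{ii}<1$.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:density} and~\ref{ass:gain}, the network is surely stable in law with data $(C,\lambda,\chi)$, where
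\[
C=B^4e^{2\ell}(1+L)/\lambda^2 .
\]
Consequently, with $\varepsilon_0$ and $\tau$ as in \eqref{eq:tau}, there is a $\tau$-interface that reproduces the law of $\widehat\Sigma$ under every $\tau$-periodic policy and achieves
\[
\PP\Big\{\sup_{k\ge0}\|x(k)-\hat x(k)\|>\varepsilon_0+C\chi(2\varepsilon_0)\Big\}=0 .
\]
If $\chi(r)=\chi_1r$, then every $\tau\ge1$ with $2C\chi_1\lambda^\tau\le1$ is allowed, and the precision is
\begin{equation}\label{eq:linear}
(1+2C\chi_1)\Big(1+\frac{C\chi_1}{1-\lambda}\Big)\delta .
\end{equation}
\end{theorem}

The precision tends to zero with $\delta$. It depends on the network only through $B,\ell,L,\lambda$ and $\chi$. By \eqref{eq:linear}, $O(\varepsilon^{-n_i})$ cells suffice for subsystem $i$ in the Lipschitz case. At least $(2\varepsilon)^{-n_i}$ are necessary, because positivity of the density forces the $\varepsilon$-balls around the representatives to cover $X_i$.

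\begin{remark}
It is enough that the matrix of the summands in \eqref{eq:gain} have spectral radius below one. It then maps some vector $\sigma$ with entries $\sigma_i\ge1$ to at most $\lambda\sigma$, for some $\lambda<1$. Replacing $V_i^{p,l}$ by $V_i^{p,l}/\sigma_i$ gives \eqref{eq:gain} and multiplies $L$ by at most $\max_i\sigma_i$.
\end{remark}

\subsection{Necessity of the Restrictions}
All systems in this subsection have one mode. A \emph{left grid} divides $[0,1]$ into equal intervals, each represented by its left endpoint. The first example has small gains but no densities.

\begin{proposition}\label{prop:nodensity}
Consider $N$ uncoupled copies of $x_i(k+1)=\min\{1,\varsigma_i(k)x_i(k)\}$ on $[0,1]$, where $\varsigma_i$ equals $2$ with probability $1/4$ and $0$ otherwise. Use a left grid of width $\delta$, and let $x_i(0)=\delta/2$ and $T=\lceil\log_2(2/\delta)\rceil$. Under every coupling,
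\[
\PP\{\|x(T)-\hat x(T)\|\ge1\}=1-(1-4^{-T})^N .
\]
The hypotheses of \cite[Theorem 4.4]{LSZ} hold. Together with \cite[Theorem 3.5]{LSZ}, that theorem would bound this probability by $O(\delta\log(1/\delta))$, uniformly in $N$.
\end{proposition}

Assumption~\ref{ass:gain} holds whenever $\max_i\sum_ja_{ij}\le\lambda e^{-\ell}$. The next result shows that $e^{-\ell}$ cannot be replaced by $e^{-c\ell}$ for any $c<1$. In particular, no bound on the mean gains alone is sufficient.

\begin{theorem}\label{thm:sharp}
For every $\ell\ge20$ there are $\varepsilon_*>0$ and networks $\Sigma_N$, $N\ge1$, of scalar subsystems with the following properties.
\begin{enumerate}
\item They have incremental cost functions with $\sum_ja_{ij}\le4\ell^3e^{-\ell}$ for all $i$. Assumption~\ref{ass:density} holds with the given $\ell$, and with $B$, $L$ and a linear $\chi$ independent of $N$.
\item For every left grid there are $N$ and $T$ such that no coupling of $\Sigma_N$ and $\widehat\Sigma_N$, both started at $0$, achieves $\max_{k\le T}\|x(k)-\hat x(k)\|\le\varepsilon_*$ almost surely.
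\end{enumerate}
\end{theorem}

Finally, call a coupling of a system with a Markov chain $\hat s$ \emph{non-anticipating} if, given both processes up to time $k$, the state $x(k+1)$ has law $T(\cdot\,|\,x(k))$. Shared-noise couplings and those produced by $1$-interfaces are of this kind.

\begin{proposition}\label{prop:causal}
There is a scalar system that satisfies Assumptions~\ref{ass:density} and~\ref{ass:gain}, with $V(u,v)=|u-v|$, $a_{11}=1/2$ and linear $\chi$, and has the following property. Let $\hat s$ be any finite Markov chain with a real output map $\hat h$, whose initial state is a function of $x(0)$. Then for some $x(0)$, no non-anticipating coupling achieves $\sup_k|x(k)-\hat h(\hat s(k))|\le1/256$ almost surely.
\end{proposition}

\section{Construction of Incremental Cost Functions}

\subsection{Multiple Lyapunov Functions with Dwell-Time}
The hypothesis below is the incremental input-to-state stability of \cite[Definition 5.1]{LSZ}, with linear gains. The construction adapts \cite[Theorem 5.4]{LSZ}.

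\begin{theorem}\label{thm:iss}
Let $V_{i,p}:X_i\times X_i\to[0,1]$ be continuous and vanish on the diagonal. Suppose that $c>0$, $\mu\ge1$ and $\kappa_i,\gamma_{ij}\ge0$ satisfy, for all modes and arguments,
\begin{gather*}
c\|u-v\|\le V_{i,p}(u,v)\le\mu V_{i,p'}(u,v),\\
\EE\,V_{i,p}\big(f_{i,p}(x,\varsigma_i),f_{i,p}(z,\varsigma_i)\big)\le\kappa_iV_{i,p}(x_i,z_i)+c\sum_{j\ne i}\gamma_{ij}\|x_j-z_j\|.
\end{gather*}
Then $V_i^{p,l}=\mu^{l/k_d-1}V_{i,p}$ are incremental cost functions with gains
\[
a_{ii}=\kappa_i\mu^{1/k_d},\qquad a_{ij}=\mu\gamma_{ij}\quad(j\ne i).
\]
If the densities $t_{i,p}(y\,|\,x)$ are $H_{ij}$-Lipschitz in $x_j$, one may take $L_{ij}=\mu H_{ij}/c$ and $\chi(r)=r\max_i\sum_jH_{ij}$.
\end{theorem}

Quadratic Lyapunov functions with quadratic input gains reduce to this form. One takes square roots, applies Jensen's inequality and rescales.

\subsection{Subsystems without a Stability Hypothesis}
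The cost $\mathbf 1\{u\ne v\}$ is allowed in Definition~\ref{def:cost}. Its gains are total variation distances, and a lower bound on the density alone makes $a_{ii}$ smaller than one.

\begin{theorem}\label{thm:weak}
Let $k_d=1$. Suppose that the densities satisfy \eqref{eq:bounds} and \eqref{eq:ratio}, and that for every $i$
\[
\sum_{j\ne i}\ell_{ij}\le\frac1{4B^3},\qquad\sum_{j\ne i}\ell_{ji}\le\frac1{4B^3}.
\]
Then Theorem~\ref{thm:main} applies with $\lambda=e^{-1/(2B)}$, $L=2B$ and $\ell=1+2\ln B$.
\end{theorem}

\section{Case Study}

\subsection{A Ring of Locally Expanding Subsystems}
Consider a ring of $N\ge2$ scalar subsystems with two modes and arbitrary switching. Let
\[
t_{i,p}(y\,|\,x)=1+\tfrac14\big[\cos(M_p\pi x_i)+2x_{i-1}-1\big](2y-1),\qquad M_1=9,\quad M_2=10,
\]
with indices modulo $N$. The slope in $x_i$ of the conditional mean of the next state reaches $M_p\pi/24>1$. So neither mode contracts $|u-v|$ in one step, under any coupling.

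The densities lie in $[1/2,3/2]$, so $B=2$. Changing one of $x_i,x_{i-1}$ changes the density by at most $\frac12|2y-1|$. For the cost $\mathbf 1\{u\ne v\}$ and $j\in\{i,i-1\}$, this gives
\[
a_{ij}=\tfrac18,\qquad e^{\ell_{ij}}=2,\qquad L_{ij}=\tfrac12 .
\]
Hence $\lambda=1/2$, $e^\ell=4$, $L=1$, $C=2048$ and $\chi_1=(10\pi+2)/4$. Theorem~\ref{thm:main} applies with $\tau=16$, for every $N$ and every grid.

\subsection{Comparison with Earlier Bounds}
For this ring, the approach of \cite{SAM} has a probability error of order $NT\delta$. On any fixed grid it becomes vacuous as $N$ or $T$ grows. It does cover feedback at every step. For $16$-periodic policies, Theorem~\ref{thm:main} has probability error zero for all $N$ and an infinite horizon, with a state error proportional to $\delta$. The constant in \eqref{eq:linear} is crude, about $10^9$ here. The improvement lies in the dependence on $N$, $T$ and the confidence level, and we do not claim a numerical advantage for small networks over short horizons.

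\section{Discussion}
We proved that grid abstractions track a stochastic switched network at all times with probability one, uniformly in its size. The hypotheses are independent noises with regular positive densities on boxes, the small-gain condition \eqref{eq:gain}, and periodically updated policies. The counterexamples show that a condition on the noise, a likelihood factor, and some anticipation are each needed in general.

The interface is centralized and comes from an existence theorem. We do not give an efficient algorithm for it, although none is needed to verify open-loop signals. Nonlinear gains and unbounded state sets are not treated. In particular, Gaussian noise is covered only after conditioning on a box.

\section{Appendix}

We use three standard facts. In the first two, $E$ is a compact metric space and $R\subset E\times E$ is closed and nonempty.

\begin{itemize}
\item[(F1)] Laws $P,Q$ on $E$ have a coupling concentrated on $R$ if $P(A)\le Q(R[A])$ for all closed $A$, where $R[A]=\{b:(a,b)\in R\text{ for some }a\in A\}$ \cite{Strassen}.

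\item[(F2)] If $P,Q$ depend measurably on a parameter and always have a coupling concentrated on $R$, then such a coupling can be chosen measurably. This is the measurable selection of optimal plans \cite[Corollary 5.22]{Villani} for the continuous cost $\operatorname{dist}(\cdot,R)$.

\item[(F3)] Let $\nu$ be a nonzero finite measure on $[0,1]$, let $s:[0,1]\to[0,1]$ be Borel, and let $\Psi:\R\to\R$ be continuous. Put $m(x)=N^{-1}\sum_js(x_j)$, and let $\Lambda_\nu^*$ be the Legendre transform of $\Lambda_\nu(\theta)=\ln\int e^{\theta s}d\nu$. As $N\to\infty$, the quantity
\[
\frac1N\ln\int_{\{m\in I\}}e^{N\Psi(m)}\,d\nu^{\otimes N}
\]
has upper limit at most $\sup_I(\Psi-\Lambda_\nu^*)$ if $I$ is closed, and lower limit at least this supremum if $I$ is open. This is Cram\'er's theorem combined with Varadhan's lemma \cite{DZ}.
\end{itemize}

\begin{proof}[\bf Proof of Theorem~\ref{thm:close}]
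Fix an admissible word of length $\tau$, and let $T^k$ be the network kernel at its $k$th step. Take $x\in X$ and $\hat x\in\hat X$ with $\|x-\hat x\|\le2\varepsilon_0$.

For $1\le n\le\tau$, define a process $z^n$ started at $\hat x$. Its state at time $k+1$ is drawn from $T^k(\cdot\,|\,\Pi z^n(k))$ if $k<n$, and from $T^k(\cdot\,|\,z^n(k))$ if $k\ge n$. Since $\Pi\hat x=\hat x$, the process $z^1$ is a trajectory of $\Sigma$. The process $\Pi z^\tau$ is a trajectory of $\widehat\Sigma$.

For $n<\tau$, the processes $z^n$ and $z^{n+1}$ have the same law up to time $n$. Given that part, they continue as trajectories of $\Sigma$ from two points at distance at most $\delta$. By Definition~\ref{def:sure} and (F2), they can be coupled so that they agree up to time $n$ and
\[
\|z^n(k)-z^{n+1}(k)\|\le C\lambda^{k-n}\chi(\delta),\qquad k>n .
\]
Definition~\ref{def:sure} also couples the trajectory from $x$ with $z^1$. Glue these couplings along their common marginals and apply $\Pi$ to $z^\tau$. The result is a coupling of $\Sigma$ and $\widehat\Sigma$ with
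\[
\|x(k)-\hat x(k)\|\le C\lambda^k\chi(2\varepsilon_0)+C\chi(\delta)\sum_{n=1}^{k-1}\lambda^{k-n}+\delta\le C\lambda^k\chi(2\varepsilon_0)+\varepsilon_0
\]
for $1\le k\le\tau$. By \eqref{eq:tau}, the error at time $\tau$ is again at most $2\varepsilon_0$.

By (F2), this coupling can be chosen measurably in $x$, for each of the finitely many words and points $\hat x$. Let the interface be its conditional law of the abstract segment given the concrete segment. Define the interface arbitrarily when $\|x-\hat x\|>2\varepsilon_0$.

The initial error is at most $\delta\le\varepsilon_0$. Suppose that the error at time $n\tau$ is at most $2\varepsilon_0$ almost surely. Given the joint past and the chosen word, the next concrete segment has the first marginal of the coupling. The two segments therefore have the coupling as their joint conditional law. So the abstract segment has the law prescribed by $\widehat\Sigma$, and the displayed bound holds. Induction on $n$ gives both properties in Definition~\ref{def:interface}.
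\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:close}, it suffices to prove sure stability in law. Fix an admissible word of length $T$ and an admissible signal containing it. Number the times so that the word starts at $0$. Write $t_i^k$ and $V_i^k$ for the density and cost function of subsystem $i$ at time $k$, and put $t^k(y\,|\,x)=\prod_it_i^k(y_i\,|\,x)$.

Let $q_i$ be probability densities on $X_i$ with values in $[B^{-1},B]$. Let $\PP_q$ be the law on paths $\xi=(\xi_1,\dots,\xi_T)\in X^T$ with density
\[
\prod_iq_i(\xi_{1,i})\prod_{k=1}^{T-1}t^k(\xi_{k+1}\,|\,\xi_k).
\]
For a Lipschitz function $F:X^T\to\R$, put $g_k=\EE_q\|\nabla_{\xi_k}F\|_1$. We bound the sensitivity of $\EE_qF$ to $q$ in terms of the \emph{averaged} gradients $g_k$.

\smallskip
\emph{Step 1: changing one entry of the path.} Let $\xi^{k,i,b}$ be $\xi$ with $\xi_{k,i}$ replaced by $b$, and set
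\[
U_{k,i}(\xi)=\int_{X_i}|F(\xi)-F(\xi^{k,i,b})|\,db .
\]
Every Lipschitz function $\varphi$ on a unit cube satisfies
\[
\iint|\varphi(c)-\varphi(b)|\,db\,dc\le\int\|\nabla\varphi\|_1 .
\]
In one dimension this follows from the fundamental theorem of calculus. In general, one changes the coordinates one at a time.

The conditional density of $\xi_{k,i}$ given all other entries is proportional to the product of two factors. The first is $q_i$ or $t_i^{k-1}$, and the ratio of any two of its values is at most $B^2$. The second is $t^k(\xi_{k+1}\,|\,\xi_k)$, which is absent for $k=T$. By \eqref{eq:ratio}, the ratio of any two of its values is at most $e^\ell$. So the supremum of the conditional density is at most $B^2e^\ell$ times its infimum, and
\begin{equation}\label{eq:poincare}
\sum_i\EE_qU_{k,i}\le B^2e^\ell g_k .
\end{equation}

\smallskip
\emph{Step 2: separating the two roles of a state.} The state $\xi_k$ is both an argument of $F$ and the starting point of the future. For $1\le k<T$ and $x\in X$, define
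\[
G_k(\xi_{\le k};x)=\int F(\xi)\,t^k(\xi_{k+1}\,|\,x)\prod_{n=k+1}^{T-1}t^n(\xi_{n+1}\,|\,\xi_n)\,d\xi_{k+1}\cdots d\xi_T ,
\]
and put $G_T(\xi;x)=F(\xi)$. Thus $F$ sees $\xi_k$, while the future starts from $x$. Let $\xi_k^{j,u}$ be $\xi_k$ with its $j$th component replaced by $u$, and set
\[
S_{k,j}(\xi_{\le k})=\sup_{u\ne v}\frac{|G_k(\xi_{\le k};\xi_k^{j,u})-G_k(\xi_{\le k};\xi_k^{j,v})|}{V_j^k(u,v)},\qquad D_k=\sum_j\EE_qS_{k,j}.
\]
The quotient is bounded by \eqref{eq:lip}. It is continuous in $(u,v)$ off the diagonal, so the supremum can be taken over a countable set and is measurable. Note that $D_T=0$.

Fix $k$, $i$ and $\xi_{<k}$. Given $\xi_{<k}$, the components of $\xi_k$ are independent, with densities $\rho_m$ taking values in $[B^{-1},B]$. For $y_{-i}=(y_m)_{m\ne i}$, let $y^c\in X$ be its completion by $y_i=c$. Let $\zeta$ be a Borel function on $X_i$ such that
\begin{equation}\label{eq:zeta}
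|\zeta|\le\beta,\qquad\Big|\int\zeta\varphi\Big|\le\alpha\sup_{u\ne v}\frac{|\varphi(u)-\varphi(v)|}{V_i^k(u,v)}
\end{equation}
for every continuous $\varphi$ for which the supremum is finite. We claim that
\begin{equation}\label{eq:split}
\int\prod_{m\ne i}\rho_m(y_m)\,\Big|\int\zeta(c)\,G_k(\xi_{<k},y^c;y^c)\,dc\Big|\,dy_{-i}
\le\EE_q\big[\alpha S_{k,i}+\beta B^2U_{k,i}\,\big|\,\xi_{<k}\big].
\end{equation}

To see this, take any $b\in X_i$, and add and subtract $G_k(\xi_{<k},y^b;y^c)$ in the inner integral. By \eqref{eq:zeta}, the absolute value of that integral is at most
\[
\alpha S_{k,i}(\xi_{<k},y^b)+\beta\int\big|G_k(\xi_{<k},y^c;y^c)-G_k(\xi_{<k},y^b;y^c)\big|\,dc .
\]
Integrate against $\rho_i(b)\prod_{m\ne i}\rho_m(y_m)$. The first term becomes $\alpha\EE_q[S_{k,i}\,|\,\xi_{<k}]$. In the second term, use $\rho_i(b)\le B^2\rho_i(c)$. Both values of $G_k$ start the future from $y^c$, and their arguments of $F$ differ only in the entry $(k,i)$. Moreover, $y^c$ now has the conditional law of $\xi_k$. So the second term is at most $\beta B^2\EE_q[U_{k,i}\,|\,\xi_{<k}]$, which proves \eqref{eq:split}.

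\smallskip
\emph{Step 3: the small-gain recursion.} Let $1\le k<T$. Fix $\xi_{\le k}$, $j$ and $u\ne v$, and write $x^u=\xi_k^{j,u}$ and $x^v=\xi_k^{j,v}$. We have
\[
G_k(\xi_{\le k};x)=\int t^k(y\,|\,x)\,G_{k+1}(\xi_{\le k},y;y)\,dy .
\]
With $\zeta_i=t_i^k(\cdot\,|\,x^u)-t_i^k(\cdot\,|\,x^v)$, telescoping gives
\[
t^k(y\,|\,x^u)-t^k(y\,|\,x^v)=\sum_i\zeta_i(y_i)\prod_{m<i}t_m^k(y_m\,|\,x^u)\prod_{m>i}t_m^k(y_m\,|\,x^v).
\]
Since $x^u\sim_j\xi_k$ and $x^v\sim_j\xi_k$, the factor multiplying $\zeta_i(y_i)$ is at most
\[
\exp\Big(\sum_{m\ne i}\ell_{mj}\Big)\prod_{m\ne i}t_m^k(y_m\,|\,\xi_k).
\]
By \eqref{eq:cost} and \eqref{eq:lip}, $\zeta_i$ satisfies \eqref{eq:zeta} at time $k+1$ with $\alpha=a_{ij}V_j^k(u,v)$ and $\beta=L_{ij}V_j^k(u,v)$. Apply \eqref{eq:split}, divide by $V_j^k(u,v)$, and take the supremum over $u\ne v$:
\[
S_{k,j}\le\sum_i\exp\Big(\sum_{m\ne i}\ell_{mj}\Big)\,\EE_q\big[a_{ij}S_{k+1,i}+L_{ij}B^2U_{k+1,i}\,\big|\,\xi_{\le k}\big].
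\]
Take expectations and sum over $j$. By \eqref{eq:gain} and \eqref{eq:poincare},
\[
D_k\le\lambda D_{k+1}+B^4e^{2\ell}L\,g_{k+1}.
\]
Since $D_T=0$, it follows that
\begin{equation}\label{eq:D1}
D_1\le B^4e^{2\ell}L\sum_{k=2}^T\lambda^{k-2}g_k .
\end{equation}

\smallskip
\emph{Step 4: the gradient estimate.} Let $x,z\in X$ and $\eta=\chi(\|x-z\|)$. For $s\in[0,1]$, put
\[
q_i^s=(1-s)\,t_i^0(\cdot\,|\,x)+s\,t_i^0(\cdot\,|\,z),
\]
and write $\PP_s,\EE_s$ for the corresponding law and expectation. Then $\PP_0$ and $\PP_1$ are the trajectory laws from $x$ and $z$.

The function $\partial_sq_i^s$ has integral zero and is bounded by $\eta$. Because $V_i^1\le1$, it satisfies \eqref{eq:zeta} with $\alpha=\beta=\eta$. Differentiate $\prod_iq_i^s$ by the product rule and apply \eqref{eq:split} with $k=1$ and $q=q^s$. Together with \eqref{eq:poincare} and \eqref{eq:D1}, this gives, for every Lipschitz $F$,
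\begin{equation}\label{eq:gradient}
\Big|\frac{d}{ds}\EE_sF\Big|\le\eta\big(D_1+B^4e^\ell g_1\big)\le\sum_{k=1}^Tr_k\,\EE_s\|\nabla_{\xi_k}F\|_1,\qquad r_k=C\lambda^k\eta .
\end{equation}

\smallskip
\emph{Step 5: from gradients to a coupling.} For a Lipschitz $F$, define
\[
F_s(\xi)=\max\{F(\xi'):\ \xi'\in X^T,\ \|\xi'_k-\xi_k\|\le sr_k\text{ for all }k\}.
\]
Equivalently, $F_s(\xi)$ is the maximum of $F(\operatorname{pr}(\xi+sh))$ over all $h$ with $\|h_k\|\le r_k$, where $\operatorname{pr}$ clips each coordinate to $[0,1]$. Hence $F_s(\xi)$ is jointly Lipschitz in $(s,\xi)$.

If $\xi$ is interior, $e>0$ is small and $\|h_k\|\le r_k$ for all $k$, the triangle inequality gives $F_{s+e}(\xi)\ge F_s(\xi+eh)$. At almost every $(s,\xi)$, we may differentiate and maximize over $h$ to obtain
\[
\partial_sF_s\ge\sum_kr_k\|\nabla_{\xi_k}F_s\|_1 .
\]
The density of $\PP_s$ is a polynomial in $s$ with bounded coefficients, so $s\mapsto\EE_sF_s$ is Lipschitz. By Fubini's theorem, dominated convergence, and \eqref{eq:gradient} applied to $F_s$, for almost every $s$,
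\[
\frac d{ds}\EE_sF_s\ge\EE_s[\partial_sF_s]-\sum_kr_k\,\EE_s\|\nabla_{\xi_k}F_s\|_1\ge0 .
\]
Therefore $\EE_0F\le\EE_1F_1$.

Let $R=\{(\xi,\xi'):\|\xi_k-\xi_k'\|\le r_k\text{ for all }k\}$. For a nonempty closed $A\subset X^T$, take $F=\max\{0,1-n\operatorname{dist}(\cdot,A)\}$. As $n\to\infty$, $F$ decreases to $\mathbf 1_A$. By compactness, $F_1$ decreases to $\mathbf 1_{R[A]}$. Thus $\PP_0(A)\le\PP_1(R[A])$, and (F1) gives the required coupling.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:nodensity}]
The abstraction starts at $0$ and stays there. The concrete state $x_i(T)$ equals $1$ if its first $T$ noises all equal $2$, and it equals $0$ otherwise. This gives the formula.

For $V_i=|x_i-\hat x_i|$ and shared noise,
\[
\EE[V_i(k+1)\,|\,x_i(k),\hat x_i(k)]\le\tfrac12V_i(k)+\delta\le\max\{\tfrac34V_i(k),3\delta\}.
\]
So $V_i$ is a pseudo-simulation function in the sense of \cite{LSZ}, with arbitrarily small linear internal gain. The small-gain and concavity hypotheses there hold with identity scalings. The resulting network constants are $\kappa=3/4$ and $\psi=O(\delta)$, and the initial value is $\delta/2$. For $\varepsilon=1$ and small $\delta$, the bound of \cite[Theorem 3.5]{LSZ} is at most $\delta/2+T\psi$.
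\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:sharp}]
\emph{The networks.} Put $w=e^{-\ell}$ and $b=2\ell-2\ln\ell$. Let $s:[0,1]\to[0,1]$ equal $0$ up to $(1-w)/2$, equal $1$ from $(1+w)/2$ on, and be affine in between. Define
\[
m(x)=\frac1N\sum_js(x_j),\qquad\theta(m)=\ell m-b,\qquad\Lambda(\theta)=\ln\int_0^1e^{\theta s(y)}dy ,
\]
and give every subsystem the density
\[
t_i(y\,|\,x)=\exp\big(\theta s(y)-\Lambda(\theta)\big),\qquad\theta=\theta(m(x)).
\]
The mean of $s$ under this density is $\Lambda'(\theta)$. Comparing the masses of the three pieces of $[0,1]$ gives
\[
\Lambda'(\theta)\le e^\theta+3w\quad(\theta\le0),\qquad 1-\Lambda'(\theta)\le e^{-\theta}+3w\quad(\theta\ge0).
\]
In particular,
\begin{equation}\label{eq:Lambda}
\Lambda'(\theta(m))\le2\ell^2e^{-\ell}\quad(0\le m\le1),\qquad\Lambda'(\ln(2\ell))\ge1-1/\ell .
\end{equation}

Since $|\theta(m)|\le b$ and $|\partial_\theta\ln t_i|=|s-\Lambda'|\le1$, we may take $B=e^b$, $\ell_{ij}=\ell/N$ and $\chi(r)=B\ell r/w$. Use the cost $V(u,v)=|g(u)-g(v)|$, where $g(u)=(u+s(u))/2$. Then $|s(u)-s(v)|\le2V(u,v)$, so we may take $L_{ij}=2B\ell/N$.

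The laws increase stochastically with $\theta$. Under the quantile coupling, $\EE V(Y,Z)$ is therefore the difference of the two means of $g$, which is at most the total variation distance. That distance grows with $\theta$ at rate at most $\frac12\int|s-\Lambda'|\,t_i\le\Lambda'$. By \eqref{eq:Lambda}, the gains $a_{ij}=4\ell^3e^{-\ell}/N$ are valid. This proves (1).

\smallskip
\emph{A locally most likely excursion.} Let $\Lambda^*$ be the Legendre transform of $\Lambda$, and put
\[
\Psi(m)=\ell m^2-bm-\Lambda(\theta(m)),\qquad W=\Psi-\Lambda^*,\qquad\underline m=1-1/\ell .
\]
The function $\Lambda^*$ is continuous on $[0,1]$. On $(0,1)$ its derivative is the inverse of $\Lambda'$, and this tends to infinity at $1$. By \eqref{eq:Lambda} and $\ell\ge20$,
\[
W'(\underline m)\ge2\ell-2-b-2\ell^3e^{-\ell}-\ln(2\ell)=\ln(\ell/2)-2-2\ell^3e^{-\ell}>0 .
\]
So the maximum $W_*$ of $W$ on $[\underline m,1]$ is attained at some $m_*\in(\underline m,1)$, and $W(1)<W_*$. Set $\varepsilon_*=w(m_*-\underline m)/2$. This number depends only on $\ell$.

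Now fix a left grid. The function $r=s-s\circ\Pi$ takes values in $[0,1]$ and is positive on a set of positive measure. For $d\nu=e^{-r}dy$ we thus have $\Lambda_\nu<\Lambda$ everywhere, and so $\Lambda_\nu^*\ge\Lambda^*$. The last inequality is strict on $(0,1)$, where the supremum defining $\Lambda^*$ is attained. Hence $\Psi-\Lambda_\nu^*<W_*$ throughout $[\underline m,1]$. By upper semicontinuity,
\[
\widetilde W:=\max_{[\underline m,1]}(\Psi-\Lambda_\nu^*)<W_* .
\]

\smallskip
\emph{Comparing the two path laws.} Write $m_k=m(x(k))$, with $m_0=0$. The density of the concrete path is $e^{N\Phi}$, where
\begin{align*}
\Phi&=\sum_{k=0}^{T-1}\big[\theta(m_k)m_{k+1}-\Lambda(\theta(m_k))\big]\\
&=\sum_{k=1}^T\Psi(m_k)-\frac\ell2\sum_{k=1}^{T-1}(m_{k+1}-m_k)^2+\Phi_0 .
\end{align*}
The boundary term $\Phi_0=\Lambda(\theta(m_T))-\Lambda(-b)-\frac\ell2(m_1^2+m_T^2)$ satisfies $|\Phi_0|\le c$, with $c$ depending only on $\ell$.

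Choose $0<h\le(m_*-\underline m)/2$ with $2\ell h^2<W_*-\widetilde W$. Let $A$ be the event that $|m_k-m_*|<h$ for $1\le k\le T$. By (F3),
\begin{equation}\label{eq:lower}
\liminf_{N\to\infty}\frac1N\ln\PP(A)\ge T(W_*-2\ell h^2)-c .
\end{equation}

The abstract path has the law of $\Pi z$, where $z(k+1)$ is drawn from the concrete kernel at $\Pi z(k)$. Now write $m_k=m(z(k))$. The density of $z$ is obtained from the first formula for $\Phi$ by replacing $\theta(m_k)$ with
\[
\theta(m_k)-\frac\ell N\sum_jr(z_j(k)).
\]
Let $\hat A$ be the event that $m(\Pi z(k))\ge\underline m$ for $1\le k\le T$. On $\hat A$ we also have $m_k\ge\underline m$ for these $k$. By \eqref{eq:Lambda}, the map $\theta\mapsto\theta m_{k+1}-\Lambda(\theta)$ then has derivative at least $1/2$ on $[-b,\ell-b]$. Since $\ell/2\ge1$ and $0\le r\le1$, the density of $z$ on $\hat A$ is at most
\[
e^{(c+1)N}\prod_{k=1}^T\exp\Big(N\Psi(m_k)-\sum_jr(z_j(k))\Big).
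\]
Applying (F3) to $\nu$ gives
\begin{equation}\label{eq:upper}
\limsup_{N\to\infty}\frac1N\ln\PP(\hat A)\le T\widetilde W+c+1 .
\end{equation}

By \eqref{eq:lower} and \eqref{eq:upper}, choosing first $T$ and then $N$ large gives $\PP(A)>\PP(\hat A)$. But $m$ is $(1/w)$-Lipschitz. Under a coupling with error at most $\varepsilon_*$, the event $A$ would therefore imply $\hat A$ almost surely. This contradiction proves (2).
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:causal}]
Let $w=1/64$ and $\varepsilon=w/4$. Let $g(x)$ be $x-\frac12$ clipped to $[-w,w]$. Let $\phi$ equal $-32$ on $[\frac38,\frac12)$, equal $32$ on $[\frac12,\frac58]$, and vanish elsewhere. Define
\[
t(y\,|\,x)=1+g(x)\phi(y).
\]
This density lies in $[\frac12,\frac32]$ and is $32$-Lipschitz in $x$. Under the quantile coupling,
\[
\EE|Y-Z|=|g(x)-g(z)|\int_0^1\Big|\int_0^y\phi\Big|\,dy=\tfrac12|g(x)-g(z)|\le\tfrac12|x-z| .
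\]
So both assumptions hold. Direct integration gives $\int g=0$ and $\int g\phi=\frac{15}2w$.

Suppose that the stated coupling exists for every initial state. The chain is finite, so two distinct points $u,v\in[\frac12-w,\frac12+w]$ have the same initial abstract state. The abstract process then has the same law in the two couplings. For an abstract history $H$ up to time $k$ that has positive probability, put
\[
\Delta(H)=\EE_u[g(x(k))\,|\,H]-\EE_v[g(x(k))\,|\,H].
\]
Then $|\Delta|\le2w$, and $\Delta=u-v\ne0$ at time $0$.

The couplings are non-anticipating. So in each of them, $x(k+1)$ has conditional density $1+\EE[g(x(k))\,|\,H]\,\phi$ given $H$. If $P(\sigma\,|\,H)$ is the probability of the next abstract state $\sigma$, it follows that
\begin{equation}\label{eq:Delta}
\sum_\sigma P(\sigma\,|\,H)\,\Delta(H\sigma)=\tfrac{15}2w\,\Delta(H),
\end{equation}
where the sum is over successors of positive probability.

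If $|\hat h(\sigma)-\frac12|\ge w+\varepsilon$, then $g$ is constant within distance $\varepsilon$ of $\hat h(\sigma)$, so $\Delta(H\sigma)=0$. Every other successor forces $|x(k+1)-\frac12|\le w+2\varepsilon$. Since $\phi$ is odd about $\frac12$, this event has conditional probability $2w+4\varepsilon=3w$. By \eqref{eq:Delta}, some successor of positive probability satisfies $|\Delta(H\sigma)|\ge\frac52|\Delta(H)|$. Iterating contradicts $|\Delta|\le2w$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:iss}]
Every transition $(p,l)\to(p',l')$ in \eqref{eq:clock} satisfies
\[
V_i^{p',l'}\le\mu^{(l+1)/k_d-1}V_{i,p}.
\]
Without a switch, this follows from $l'\le l+1$. With a switch, $l+1=k_d$ and $V_i^{p',0}=\mu^{-1}V_{i,p'}\le V_{i,p}$.

The right-hand side equals $\mu^{1/k_d}V_i^{p,l}$ and is at most $V_{i,p}$. Moreover, $c\|x_j-z_j\|\le\mu V_j^{p_j,l_j}(x_j,z_j)$. With shared noise, these facts give \eqref{eq:cost} with the stated gains. The last inequality also gives $L_{ij}$, and changing one component at a time gives $\chi$.
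\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:weak}]
Use the cost $\mathbf 1\{u\ne v\}$ and maximal couplings, so that the left side of \eqref{eq:cost} is a total variation distance. By \eqref{eq:bounds}, we may take $a_{ii}=1-1/B$, $L_{ii}=B$ and $\ell_{ii}=2\ln B$. For $j\ne i$, \eqref{eq:ratio} and the inequality $1-e^{-r}\le r$ allow $a_{ij}=\ell_{ij}$ and $L_{ij}=B\ell_{ij}$.

The stated values of $L$ and $\ell$ follow. With $\beta=1/(4B^3)$, the left side of \eqref{eq:gain} is at most
\[
e^\beta\Big(1-\frac1B+B^2\beta\Big)\le\exp\Big(\beta-\frac3{4B}\Big)\le e^{-1/(2B)} .\qedhere
\]
\end{proof}

\end{document}
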